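# Contractive Adjacency Dynamics in Graph Neural Networks: A Counterexample and a Short Proof of the Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph Neural Networks (GNNs) can be made less sensitive to adversarial attacks by building their layers from contractive dynamical systems. The main theorem of Eliasof, Murari, Sherry and Schönlieb on the CSGNN architecture asserts that its adjacency update $A\mapsto A+h\sigma(M(A))$ is 1-Lipschitz in the vectorized $\ell^1$ norm. We show that this theorem is false as stated, already for LeakyReLU and a graph with one edge, so it has no proof at full strength. We then prove it under one additional inequality between the parameters, and show that this inequality is sharp. The proof is a single triangle inequality, with no Kronecker products or Jacobians. Under the original hypotheses alone, we prove equally briefly that the conclusion holds for the update $A\mapsto A+hM(\sigma(A))$, and that the original update is contractive in the seminorm $\|M(\cdot)\|_1$.

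## 1 Introduction

GNNs are a standard tool for learning from relational data, but a few inserted or deleted edges can change their predictions [12]. One defense is to use layers that cannot amplify a perturbation. The CSGNN architecture [1] applies this idea to both the node features and the adjacency matrix. Its main theoretical result, [1, Theorem 4.3], states that the adjacency update never increases the $\ell^1$ distance between a clean and an attacked graph.

A simpler proof of that statement cannot be given, because the statement is false. For admissible parameters, the update can double the distance between two graphs that differ in one edge. In this paper we determine what is true in its place, and prove it by elementary means.

**Main contributions.** We provide:

1. A $2\times2$ counterexample to [1, Theorem 4.3], and the step at which its proof fails.
2. A short proof of the theorem under a sharp additional condition. When $M$ is invertible, we also identify exactly which instances of the original statement are true.
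3. Two contractivity results that need only the original hypotheses.

**Outline of the paper.** Section 2 reviews earlier work, and Section 3 fixes notation. Section 4 gives the counterexample and states the results, which Section 5 discusses. The proofs are in the supplementary material. They use no result from [1] or from the other references.

## 2 Related Work

**Neural Networks as Dynamical Systems.** Reading residual layers as Euler steps is an established route to stable architectures [11]. Euler steps along gradient flows of convex potentials are 1-Lipschitz in the Euclidean norm for small step sizes [8, 9], and [10] derives this algebraically from slope bounds on the activation. The node feature theorems of [1] belong to this line of work and are correct. We include the standard argument for completeness and claim no novelty for it. The adjacency update is due to [1], and uses the equivariant linear maps of [7].

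**Non-Euclidean Contractivity.** Logarithmic norms were applied to neural networks in [5]. The work closest to ours is by Davydov, Proskurnikov and Bullo. In [2, Lemma 7] they compute the worst-case $\ell^1$ logarithmic norms of $DT$ and $TD$, where $T$ is fixed and $D$ is a diagonal matrix of activation slopes. The two answers differ, and this difference underlies both our counterexample and our repair. In particular, the condition in our Theorem 4.4 is the one their formula gives in continuous time. Step size bounds for non-Euclidean Euler steps are developed in [3, 4]. The change of variables in Theorem 4.5 is the classical passage between firing-rate and Hopfield models [6].

These mechanisms are therefore known. What we add is the counterexample, the corrected statements over the whole step size range of [1], and direct proofs that avoid logarithmic norms and nonsmooth calculus. We know of no earlier correction of [1, Theorem 4.3].

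## 3 Preliminaries

**Notations.** Let $n\ge2$. We write $\mathbf 1\in\mathbb R^n$ for the vector of ones, $J=\mathbf 1\mathbf 1^\top$, and $\odot$ for the entrywise product. The vector $d(A)$ is the diagonal of $A$, and $\mathrm{Diag}(v)$ is the diagonal matrix with diagonal $v$. The letters $p,q$ denote positions in an $n\times n$ matrix, and $E_p$ has a one at $p$ and zeros elsewhere.

**Measuring graph attacks.** The distance between a clean matrix $A$ and an attacked matrix $A_*$ is measured in the vectorized $\ell^1$ norm, $\|A\|_1=\sum_p|A_p|$. We write $\mathrm{Lip}$ for the least Lipschitz constant in this norm. As in [1], *contractive* means 1-Lipschitz.

**Activation slopes.** The activation $\sigma:\mathbb R\to\mathbb R$ acts entrywise. Throughout, it is Lipschitz with $\sigma'\in[0,1]$ almost everywhere. Set
$$a=\operatorname{ess\,inf}\sigma',\qquad b=\operatorname{ess\,sup}\sigma'.$$
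Every difference quotient of $\sigma$ is an average of $\sigma'$, so it lies in $[a,b]$. Hence, for any matrices $Z,Z_*$, there is a matrix $D$ with
$$\sigma(Z)-\sigma(Z_*)=D\odot(Z-Z_*),\qquad 0\le a\le D_p\le b\le1.\tag{1}$$

## 4 Method

A CSGNN layer consists of two explicit Euler steps, one for the node features and one for the adjacency matrix. We treat them in this order and omit the layer index.

### 4.1 Contractive Node Feature Dynamical System

Fix $A$, a matrix $W\in\mathbb R^{c\times c}$ and a symmetric $K\in\mathbb R^{c\times c}$. The graph gradient of $F\in\mathbb R^{n\times c}$ is $(\mathcal G(A)F)_{ijk}=A_{ij}(F_{ik}-F_{jk})$. Let $\mathcal BF=\mathcal G(A)(FW)$, and let $\mathcal B^*$ and $\beta$ be the Euclidean adjoint and operator norm of $\mathcal B$. The feature update is
$$\Psi_X(F)=F-h\,\bigl(\mathcal B^*\sigma(\mathcal BF)\bigr)K.\tag{2}$$

**Theorem 4.1** (Equation (2) gives stable and contractive node dynamics). *Let $K$ be positive semidefinite with largest eigenvalue $\mu$, and let $h\ge0$ satisfy $h\mu\beta^2\le2$. Then $\Psi_X$ does not increase the convex energy*
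$$\mathcal E(F)=\sum_{i,j,k}\gamma\bigl((\mathcal BF)_{ijk}\bigr),\qquad\gamma'=\sigma.$$
*If $K=\mu I_c$, then $\Psi_X$ is also contractive in the Frobenius norm.*

Taking $K=I_c$ and the same $W$ in every layer gives [1, Theorems 4.1 and 4.2] in full. The proof is in Appendix B.

### 4.2 A Counterexample for the Adjacency Matrix Dynamical System

The adjacency update of [1] is the map on $\mathbb R^{n\times n}$ given by
$$\Psi(A)=A+h\,\sigma(M(A)),\qquad M(A)=k_1A+S(A),\qquad S=\sum_{i=2}^9k_iP_i,\tag{3}$$
where
$$
\begin{aligned}
P_2(A)&=\mathrm{Diag}(d(A)), & P_3(A)&=\tfrac1{2n}(AJ+JA),\\
P_4(A)&=\mathrm{Diag}(A\mathbf 1), & P_5(A)&=\tfrac1{n^2}(\mathbf 1^\top A\mathbf 1)J,\\
P_6(A)&=\tfrac1n(\mathbf 1^\top A\mathbf 1)I_n, & P_7(A)&=\tfrac1{n^2}\operatorname{tr}(A)J,\\
P_8(A)&=\tfrac1n\operatorname{tr}(A)I_n, & P_9(A)&=\tfrac1{2n}\bigl(d(A)\mathbf 1^\top+\mathbf 1d(A)^\top\bigr).
\end{aligned}
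$$
The map $M$ commutes with relabelling the nodes and preserves symmetry. Put $\kappa=\sum_{i=2}^9|k_i|$. The hypotheses of [1, Theorem 4.3] are our standing assumption on $\sigma$, together with $\alpha\le0$, $k_1=\alpha-\kappa$ and $0\le h\le2/(2\kappa-\alpha)$. With $\lambda=-k_1=\kappa+|\alpha|$, they read
$$\lambda\ge\kappa,\qquad h\ge0,\qquad h(\lambda+\kappa)\le2.\tag{H}$$
The asserted conclusion is $\mathrm{Lip}(\Psi)\le1$.

**Example 4.2** (Equation (3) need not be contractive). Take $\alpha=0$ and $k_4=1$, and let the other coefficients among $k_2,\dots,k_9$ vanish. Then (H) holds for every $0<h\le1$, and $M(A)=\mathrm{Diag}(A\mathbf 1)-A$ is the graph Laplacian. Let $\sigma(s)=\max\{as,s\}$ with $0\le a<1$. This covers ReLU and the LeakyReLU used in [1]. For a single edge,
$$A=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad M(A)=\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad\Psi(A)=\begin{pmatrix}h&1-ha\\1-ha&h\end{pmatrix}.$$
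Deleting the edge gives $A_*=0$ and $\Psi(A_*)=0$. Therefore
$$\|\Psi(A)-\Psi(A_*)\|_1=2+2h(1-a)>2=\|A-A_*\|_1.$$

The size of the graph plays no role. Every simple graph satisfies $\Psi(A)=(1-ha)A+h\,\mathrm{Diag}(A\mathbf 1)$, so every change of one edge is amplified by the factor $1+h(1-a)$.

For ReLU, no other norm helps. Since this $M$ vanishes on diagonal matrices, the iterates of a simple graph are $\Psi^L(A)=A+Lh\,\mathrm{Diag}(A\mathbf 1)$. They are unbounded when $A\neq0$, while $\Psi^L(0)=0$.

**Where the original argument fails.** In the proof of [1, Theorem E.3], a column sum of the Jacobian is correctly computed, in the notation used there, as
$$1+h\Bigl(d_i\mathbf S_{ii}+d_ik_1+\sum_{j\ne i}d_j|\mathbf S_{ji}|\Bigr),$$
where the $d_j\in[0,1]$ are slopes of $\sigma$. The next display replaces $d_ik_1$ by $k_1$. Since $k_1\le0$, this gives a lower bound where an upper bound is needed.

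### 4.3 Contractive Adjacency Matrix Dynamical System

We first keep the layer, the norm and the step size range of [1], and supply the missing hypothesis. The three theorems below are proved in Appendix C.

**Theorem 4.3** (Equation (3) is contractive under a sharp slope condition). *Assume (H). Then*
$$\mathrm{Lip}(\Psi)\le\max\{1+h(b\kappa-a\lambda),\ hb(\lambda+\kappa)-1\}.\tag{4}$$
*In particular, $\Psi$ is contractive in the vectorized $\ell^1$ norm if*
$$(b-a)\kappa\le a|\alpha|.\tag{5}$$
*If $n\ge3$ and $k_4=\kappa>0$, then (4) is an equality for every $\sigma$, even when $\Psi$ is restricted to symmetric matrices with zero diagonal.*

Thus, for $h>0$ and $n\ge3$, condition (5) is the weakest condition on $\sigma$, $\alpha$ and $\kappa$ under which the original conclusion holds. For LeakyReLU with negative-side slope $a$, it reads $\alpha\le-(1/a-1)\kappa$.

Individual coefficient vectors can do better than this worst case. To describe them, put
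$$t_p=-M(E_p)_p,\qquad r_p=\sum_{q\ne p}|M(E_p)_q|.$$
By equivariance, these numbers depend only on whether $p$ is on the diagonal.

**Theorem 4.4** (The contractive instances of Equation (3)). *Assume (H). The map $\Psi$ is contractive in the vectorized $\ell^1$ norm if*
$$b\,r_p\le a\,t_p\qquad\text{for }p=(1,1)\text{ and }p=(1,2).\tag{6}$$
*If $h>0$ and $M$ is invertible, then (6) is also necessary. The map $M$ is invertible whenever $\alpha<0$.*

For ReLU and $\tanh$ we have $a=0<b$. With these activations, $h>0$ and $\alpha<0$, the original conclusion therefore fails whenever $M$ couples two different entries.

Finally, the original hypotheses suffice, for every admissible $\sigma$, once $M$ and $\sigma$ are exchanged. Define
$$\Phi(A)=A+h\,M(\sigma(A)).\tag{7}$$
This layer has the same parameters and cost as $\Psi$. It is also permutation equivariant and preserves symmetry.

**Theorem 4.5** (Equation (7) is contractive under the original hypotheses). *Assume (H). Then $\mathrm{Lip}(\Phi)\le1$. Consequently, the original update satisfies*
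$$\|M(\Psi(A)-\Psi(A_*))\|_1\le\|M(A-A_*)\|_1.\tag{8}$$
*If $\alpha<0$, then $\|M(\cdot)\|_1$ is a norm, and the iterates of $\Psi$ satisfy $\mathrm{Lip}(\Psi^L)\le1+2\kappa/|\alpha|$ for all $L$ and $n$.*

Example 4.2 shows that the last two assertions can fail for $\alpha=0$.

## 5 Summary and Discussion

The node feature theorems of [1] hold as stated, but the adjacency theorem does not. It becomes true after any one of three changes: adding condition (5), exchanging $M$ and $\sigma$, or measuring distances by $\|M(\cdot)\|_1$. We have not classified the individual contractive instances with singular $M$, which occur only at $\alpha=0$.

The argument in [1] assembles an $n^2\times n^2$ matrix from Kronecker products, passes to Jacobians through Rademacher's theorem, and estimates their columns by cases. For the corrected statements, it is enough to observe that each $P_i$ only moves or discards mass, and then to apply the triangle inequality.

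The estimates for the coupled system in [1, Appendices F and H] use $\ell^1$ contractivity of the adjacency dynamics, so their derivations also need an added hypothesis such as (5). The accuracies reported in [1] are measurements and do not depend on the theorem. We have not tested how imposing (5), or using (7), affects accuracy.

# Supplementary Material

## A A bound for the linear equivariant layer

**Lemma A.1.** *For every $Z\in\mathbb R^{n\times n}$, we have $\|S(Z)\|_1\le\kappa\|Z\|_1$.*

*Proof.* Each of $P_3,P_4,P_5,P_6$ sends every $E_p$ to a nonnegative matrix whose entries sum to one, so it does not increase $\|\cdot\|_1$. Neither does $P_2$, which deletes entries. The remaining maps are the compositions $P_7=P_5P_2$, $P_8=P_6P_2$ and $P_9=P_3P_2$. Summing with weights $|k_i|$ gives the claim. ∎

Since $M(Z)=-\lambda Z+S(Z)$, it follows under (H) that
$$|\alpha|\,\|Z\|_1\le\|M(Z)\|_1\le(2\kappa+|\alpha|)\|Z\|_1.\tag{9}$$
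In particular, $M$ is invertible when $\alpha<0$.

## B Proof for the feature update

*Proof of Theorem 4.1.* The energy is convex because $\gamma'=\sigma$ is nondecreasing. Since $\sigma$ is 1-Lipschitz, $\gamma(s+t)\le\gamma(s)+\sigma(s)t+t^2/2$. With $R=\mathcal B^*\sigma(\mathcal BF)$, this gives
$$\mathcal E(F-hRK)-\mathcal E(F)\le-h\langle R,RK\rangle+\tfrac12h^2\beta^2\|RK\|_F^2\le0.$$
The last step uses $\langle R,RK\rangle\ge0$, $\|RK\|_F^2\le\mu\langle R,RK\rangle$ and $h\mu\beta^2\le2$.

Now let $K=\mu I_c$, $\Delta=F-F_*$ and $U=\sigma(\mathcal BF)-\sigma(\mathcal BF_*)$. The difference quotients of $\sigma$ lie in $[0,1]$, so $\langle\mathcal B\Delta,U\rangle\ge\|U\|_F^2$. Hence
$$\|\Psi_X(F)-\Psi_X(F_*)\|_F^2=\|\Delta-h\mu\mathcal B^*U\|_F^2\le\|\Delta\|_F^2-h\mu(2-h\mu\beta^2)\|U\|_F^2\le\|\Delta\|_F^2.\qquad∎$$

## C Proofs for the adjacency matrix updates

Throughout, $\Delta=A-A_*$.

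*Proof of Theorem 4.3.* Applying (1) to $M(A)$ and $M(A_*)$ gives
$$\Psi(A)-\Psi(A_*)=\Delta+hD\odot M(\Delta)=(J-h\lambda D)\odot\Delta+hD\odot S(\Delta).\tag{10}$$
The first term on the right has norm at most $\max\{1-h\lambda a,\ h\lambda b-1\}\|\Delta\|_1$. The second has norm at most $hb\kappa\|\Delta\|_1$, by Lemma A.1. Adding these bounds gives (4). The first entry of the maximum in (4) is at most one by (5), and the second is at most one by (H). This proves contractivity.

For the equality case, let $k_4=\kappa>0$, so that $M(A)=\kappa\,\mathrm{Diag}(A\mathbf 1)-\lambda A$. Take $A$ symmetric with $A_{12}=x$ and $A_{13}=A_{23}=y$, and with all other entries on or above the diagonal equal to zero. The only entries of $\Psi(A)$ that depend on $x$ are
$$\Psi(A)_{12}=\Psi(A)_{21}=x+h\sigma(u),\qquad\Psi(A)_{11}=\Psi(A)_{22}=h\sigma(v),$$
where $(u,v)=(-\lambda x,\ \kappa(x+y))$ ranges over all of $\mathbb R^2$. Whenever $\sigma$ is differentiable at $u$ and $v$, varying $x$ gives
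$$\mathrm{Lip}(\Psi)\ge|1-h\lambda\sigma'(u)|+h\kappa\sigma'(v).$$
Letting $\sigma'(v)$ tend to $b$, and $\sigma'(u)$ tend to $a$ or to $b$, yields the reverse of (4). ∎

*Proof of Theorem 4.4.* Lemma A.1 applied to $E_p$ gives $|\lambda-t_p|+r_p\le\kappa$. Thus $t_p\ge0$ and $t_p+r_p\le\lambda+\kappa$. By (10),
$$\Psi(A)-\Psi(A_*)=\sum_p\Delta_p\bigl(E_p+hD\odot M(E_p)\bigr).$$
By (6) and (H), each matrix in parentheses has norm at most
$$|1-hD_pt_p|+hbr_p\le\max\{1+h(br_p-at_p),\ hb(t_p+r_p)-1\}\le1.$$
So $\Psi$ is contractive.

Conversely, suppose that $\Psi$ is contractive, $h>0$ and $M$ is invertible. Fix $p$ and two points $u,v$ at which $\sigma$ is differentiable. Choose $A$ so that $M(A)$ equals $u$ at $p$ and $v$ elsewhere. The derivative of $\Psi$ at $A$ in the direction $E_p$ has norm
$$|1-h\sigma'(u)t_p|+h\sigma'(v)r_p\le1.$$
Hence $\sigma'(v)r_p\le\sigma'(u)t_p$. Letting $\sigma'(u)\to a$ and $\sigma'(v)\to b$ gives (6). Invertibility for $\alpha<0$ follows from (9). ∎

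*Proof of Theorem 4.5.* Applying (1) to $A$ and $A_*$ gives
$$\Phi(A)-\Phi(A_*)=(J-h\lambda D)\odot\Delta+hS(D\odot\Delta).$$
By Lemma A.1,
$$\|\Phi(A)-\Phi(A_*)\|_1\le\sum_p\bigl(|1-h\lambda D_p|+h\kappa D_p\bigr)|\Delta_p|.$$
The coefficient of $|\Delta_p|$ equals $\max\{1-h(\lambda-\kappa)D_p,\ h(\lambda+\kappa)D_p-1\}$, which is at most one by (H). So $\Phi$ is contractive.

Since $M$ is linear, $M\circ\Psi=\Phi\circ M$, and (8) follows. If $\alpha<0$, then (9) shows that $\|M(\cdot)\|_1$ is a norm. Iterating (8) and using (9) at both ends gives
$$|\alpha|\,\|\Psi^L(A)-\Psi^L(A_*)\|_1\le\|M(\Delta)\|_1\le(2\kappa+|\alpha|)\|\Delta\|_1.\qquad∎$$
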